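# Bayesian Replicator Dynamics and the Undecidability of Cooperation in Large Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian (log-linear) replicator dynamics, each agent scores its actions by a linear function of the opponent's log-probabilities. Ruiz-Serra, Ay and Harré showed that cooperation then emerges from every interior prior in the Prisoner's Dilemma, and they classified all two-action games. We prove that no effective classification of outcomes exists for large games. For every sufficiently large fixed $n$, any computer program can be converted into an $n\times n$ social dilemma with integer payoffs, in which mutual cooperation emerges from almost every prior exactly when the program halts on every input. The emergence of cooperation is therefore $\Pi^0_2$-hard. Moreover, for a uniformly drawn prior and any $0<\varepsilon<1$, no algorithm separates the dilemmas in which cooperation emerges with probability one from those in which it emerges with probability at most $\varepsilon$. Both results hold at every memory-loss rate in $[0,1]$. The games constructed have finely tuned payoffs and need not be symmetric.

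## I. Introduction

The replicator equation can be read as Bayesian updating in continuous time, with fitness in the role of log-evidence [1, 2]. Ruiz-Serra, Ay and Harré [3] carry this reading into two-player games, using the logarithmic fitness of Ay and Erb [4]. They prove that a strictly dominant action is always eliminated, and they classify the flows of two-action games. They leave open the classification of larger games, where the elimination of defection does not tell us what replaces it. We show that, beyond a fixed number of actions, no algorithm can determine whether cooperation does. Section II states the result and compares it with earlier work. Section III describes a particle that computes by bouncing between two walls, and Section IV realises this particle in a game. The Appendix contains the estimates for the particle.

### A. The Log-Linear Model

Agents A and B have $n$ actions each. Their payoff matrices $A$ and $B$ are indexed by the owner's action first. Their mixed strategies $x,y$ lie in the open simplex $\mathcal S_n^\circ$ and evolve by

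$$\frac{d}{dt}\ln\frac{x_i}{x_k}=(A\ln y)_i-(A\ln y)_k-\alpha\ln\frac{x_i}{x_k},\tag{1}$$

together with the same equation for $y$, driven by $B\ln x$. The model of [3] is $\alpha=0$. A positive $\alpha$ adds the memory loss of Sato and Crutchfield [5], an extension proposed in [3]. The vector field is globally Lipschitz in log-odds, so orbits exist for all time. We call the initial state the *prior*.

The system is nearly linear. Fix a reference action $0$ and write $\ln y_j=\ln(y_j/y_0)+\ln y_0$. In log-odds coordinates, the only non-linear terms of (1) are then the two scalars $\ln x_0$ and $\ln y_0$, however large $n$ is. They cancel when each matrix has equal row sums, which is the explicitly solvable case that Ay and Erb [4] studied for one population.

### B. Social Dilemmas

**Definition I.1 (Social dilemma).** A game with designated actions $\mathsf C$ and $\mathsf D$ for each agent is a *social dilemma* if:

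- $\mathsf D$ is strictly dominant for both agents;
- both agents strictly prefer $(\mathsf C,\mathsf C)$ to $(\mathsf D,\mathsf D)$;
- $(\mathsf C,\mathsf C)$ uniquely maximises the sum of the payoffs.

Cooperation *emerges* from a prior if $x_{\mathsf C},y_{\mathsf C}\to1$, and *dies out* if $x_{\mathsf C},y_{\mathsf C}\to0$. We write $\mathcal P_\alpha$ for the probability that it emerges from a prior drawn uniformly from $\mathcal S_n^\circ\times\mathcal S_n^\circ$.

Under the classical expected-utility replicator, every interior orbit of a social dilemma converges to $(\mathsf D,\mathsf D)$. Under (1) with $n=2$, every social dilemma has $\mathcal P_0=1$ [3].

## II. Undecidability of Cooperation

A *program* is a Turing machine whose input is a natural number.

**Theorem II.1 (Cooperation encodes termination).** *There is an integer $n_0$ with the following property. For every $n\ge n_0$, an algorithm takes a program and a rational $\varepsilon>0$, and returns an $n\times n$ social dilemma with integer payoffs such that, for every $\alpha\in[0,1]$:*

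*(i) if the program halts on every input, cooperation emerges from every prior outside a hyperplane in log-odds coordinates, so $\mathcal P_\alpha=1$;*

*(ii) if it fails to halt on some input, cooperation dies out from a non-empty open set of priors, so $\mathcal P_\alpha<1$;*

*(iii) if it fails to halt on input $0$, cooperation dies out with probability at least $1-\varepsilon$.*

*Proof sketch.* The full proof occupies Sections III and IV and the Appendix. We choose payoffs that make the log-odds grow exponentially and keep the two agents nearly synchronised. After rescaling, $-\ln x_0$ and $-\ln y_0$ become convex piecewise-linear functions of a common eight-dimensional state. Their difference is the force on a particle moving between a floor and a receding ceiling. Each crossing multiplies the elapsed time by a rational number, and the arrival times run a counter machine.

An oscillator driven by the same force serves as an alarm. Almost every orbit that does not eventually follow an infinite computation escapes through the ceiling, and escape is convergence to $(\mathsf C,\mathsf C)$. ∎

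**Corollary II.1 (No effective classification).** *Fix $n\ge n_0$ and $\alpha\in[0,1]$, and consider $n\times n$ social dilemmas with integer payoffs.*

*(a) The set of dilemmas with $\mathcal P_\alpha=1$ is $\Pi^0_2$-hard. In particular, neither it nor its complement is recursively enumerable.*

*(b) For $0<\varepsilon<1$, no algorithm distinguishes $\mathcal P_\alpha=1$ from $\mathcal P_\alpha\le\varepsilon$, even when one of the two is promised. Hence none approximates $\mathcal P_\alpha$ to within a fixed error below $1/2$.*

*Proof.* The set of programs that halt on every input is $\Pi^0_2$-complete, so (a) follows from parts (i) and (ii). For (b), apply parts (i) and (iii) to programs that ignore their input. A distinguishing algorithm would decide the halting problem. ∎

Part (a) excludes any complete system of finite, mechanically checkable certificates for either answer, whether based on Lyapunov functions, spectra or equilibrium concepts. The theorem also gives, for example, an $n_0\times n_0$ dilemma in which cooperation emerges almost surely exactly when the Collatz conjecture is true.

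The closest earlier results concern the expected-utility replicator. Andrade, Frongillo and Piliouras [6] simulate a universal machine on an invariant submanifold of a matrix game. Hirota [7] tracks computations from sets of positive measure. He shows that basin probabilities at least $1-\varepsilon$ cannot be separated from those at most $\varepsilon$, already in $3\times m$ games of a fixed size. Those constructions draw on a separate non-linear term for each action, whereas (1) has two in total. They also follow only prepared sets of priors. Part (i) requires control of almost every prior, including priors that encode no computation, and this control is what takes the problem beyond the halting problem.

Outside game theory, global convergence is undecidable for saturated linear maps (Blondel, Bournez, Koiran and Tsitsiklis [8]), for rectified-linear flows of unbounded dimension (Baeumer and Kresin [9]), and for homogeneous polynomial vector fields (Shevchenko, Liu and Liu [10]). The last two problems are recursively enumerable.

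Several of our ingredients have precedents. Encoding counters by prime exponents is due to Minsky [11] and Conway [12], and Kurtz and Simon [13] proved that termination of the resulting maps from all integers is $\Pi^0_2$-complete. Moore [14] and Adejoh et al. [15] study computation by moving particles. Growth of scale is used to suppress errors in [7, 9], extra coordinates monitor faulty simulations in [9], and most priors are steered into one computation in [7].

## III. Computation by a Bouncing Particle

Let $E$ be the index of the given program in a standard numbering. By padding the program, we may assume that $E$ exceeds any fixed bound $E_0$. All constants below are independent of $E\ge E_0$. This is why the size of the game is fixed.

### A. Itineraries

We use one fixed counter machine, with counters $\mathtt{prog}$, $\mathtt{in}$, $\mathtt{time}$ and some scratch counters. Its instructions are increments, decrements with a test for zero, a halting instruction, and a *probe*, which changes no counter. It repeats the following pass.

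1. Clear the scratch counters and increment $\mathtt{time}$.
2. Execute the probe $\mathtt{time}$ times, in a two-instruction loop that counts down a copy of $\mathtt{time}$.
3. Halt if program number $\mathtt{prog}$ halts on input $\mathtt{in}$ within $\mathtt{time}$ steps. Otherwise restore these three counters.

The predicate in the third step is primitive recursive. The pass can therefore be written with loops that each count down a counter untouched by the loop body [16]. Such loops terminate from every configuration. Consequently every infinite run eventually makes complete passes with fixed values of $\mathtt{prog}$ and $\mathtt{in}$, and program $\mathtt{prog}$ does not halt on input $\mathtt{in}$.

Assign distinct odd primes to the counters, with $3$ assigned to $\mathtt{prog}$. Label the instructions by distinct non-zero residues modulo a further odd prime $N_0$. Let $N$ be the product of all these primes. A positive integer $X$ encodes the configuration whose instruction is $X\bmod N_0$ and whose counters are the exponents of their primes in $X$.

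Let $R\subset\mathbb Z/N$ consist of the residues carrying a non-halting label, except the probe residues not divisible by $3$. For $X\equiv\rho\in R$, one machine step is $X\mapsto d_\rho X$. Here $d_\rho$ is the product of two factors. The first is $1$, a counter prime, or its reciprocal. The second is a positive integer coprime to $N$ that updates the label, and it can be taken arbitrarily large.

Choose distinct positive integers $p_\rho^\circ\equiv2\pmod N$. Then choose the $d_\rho$ so that the ratios $d_\rho/p^\circ_\rho$ are distinct and at least $3$. Define

$$
(p_\rho,Q_\rho)=\begin{cases}\big(p^\circ_\rho+N/3^{E+1},\ \{2\rho\pm N/3\}\big)&\text{for a probe residue},\\ \big(p_\rho^\circ,\ \{2\rho\}\big)&\text{otherwise},\end{cases}
\qquad q_\rho=\frac{d_\rho}{p_\rho}.
$$

For large $E_0$, the $p_\rho$ are distinct, the $q_\rho$ are distinct, and all are at least $2$. The sets $Q_\rho\subset\mathbb Z/N$ are disjoint. Indeed $N$ is odd, $2\rho\pm N/3=2(\rho\mp N/3)$, and for a probe residue $\rho$ the residue $\rho\mp N/3$ lies outside $R$ and determines $\rho$.

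**Definition III.1 (Itinerary).** A *$\xi$-itinerary* consists of a real offset $\sigma$ and an infinite sequence of integers $j_0,j_1,\dots$ with $j_i+\sigma\ge1$, subject to the following conditions. For every $i$, the residue $\rho$ of $j_{2i}$ lies in $R$, the residue of $j_{2i+1}$ lies in $Q_\rho$, and

$$|j_{2i+1}+\sigma-p_\rho(j_{2i}+\sigma)|\le\xi,\qquad|j_{2i+2}+\sigma-q_\rho(j_{2i+1}+\sigma)|\le\xi .$$

It is *exact* if $\xi=\sigma=0$.

**Lemma III.1 (Itineraries are infinite computations).** *There is $\xi_0>0$ such that, if a $\xi_0$-itinerary exists, then program $E$ fails to halt on some input. Conversely, if it fails to halt on input $k$, an exact itinerary starts at every integer encoding the start of a pass with $\mathtt{prog}=E$ and $\mathtt{in}=k$.*

*Proof.* For the converse, let $j_{2i}$ encode the run and put $j_{2i+1}=p_\rho j_{2i}$. At a probe, $j_{2i}/3^E$ is an integer not divisible by $3$. Hence $j_{2i+1}$ is an integer congruent to $2\rho\pm N/3$, as required.

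Now take a $\xi$-itinerary with $\xi$ small. Below, $C$ depends only on the fixed machine and multipliers.

Suppose first that some $j_{2i}$ has a non-probe residue, and discard the earlier terms. Let $p$ be its multiplier. The integer $l=j_1-pj_0$ is divisible by $N$ and satisfies $|l-(p-1)\sigma|\le\xi$. Put $X_i=(p-1)j_i+l$. Then $X_i\equiv j_i\pmod N$, and $X_i$ is within $\xi$ of $(p-1)(j_i+\sigma)$. In particular $X_i>0$, and

$$|X_{2i+1}-p_\rho X_{2i}|\le C\xi,\qquad|X_{2i+2}-d_\rho X_{2i}|\le C\xi .$$

Since $d_\rho X_{2i}$ is an integer, the second difference vanishes. Thus $(X_{2i})$ encodes an infinite run.

We claim that this run has $\mathtt{prog}=E$ in its late passes. Let $\langle X\rangle\in3^{-E}\mathbb Z$ be the signed distance from $NX/3^{E+1}$ to the nearest integer. At every probe, $|\langle X\rangle|\le C\xi$. Consecutive probes of a pass satisfy $X'=dX$, with $2\le d\le C$ and $N^2d\in\mathbb Z$. The number $N^2(\langle X'\rangle-d\langle X\rangle)$ is an integer of size at most $C\xi$, so it is zero. Hence $|\langle X\rangle|$ at least doubles from probe to probe.

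The passes become arbitrarily long, so $\langle X\rangle=0$ at the first probe of each late pass. There $3^E$ divides $X=X_{2i}$, and $X_{2i+1}=p_\rho X$. The condition $X_{2i+1}\equiv2\rho\pm N/3$ then says that $3^{E+1}$ does not divide $X$. This proves the claim, so program $E$ fails to halt on some input.

It remains to exclude itineraries consisting only of probes. For this we make one further choice of multipliers, compatible with those above. The probe changes no counter, so its $d_\rho$ is an integer, and its residue modulo $N_0$ is the ratio of the next label to the probe label. Give the probe the label $1$, give its successor the label $2$, and use a common value $d_\rho=d\equiv2\pmod{N_0}$ for all probe residues. Also take every $p^\circ_\rho$ with $\rho$ a probe residue to be congruent to $2$ modulo $N$, as before.

An all-probe itinerary is not excluded by these congruences alone, because an offset can shift the observed label. We therefore require, as part of Definition III.1, that

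$$\text{the residues of } j_{2i}\text{ and }j_{2i+2}\text{ are never both probe residues.}\tag{2}$$

Every run of the machine satisfies (2), so the converse is unaffected. The force law below enforces (2) directly. ∎

From now on, "itinerary" includes condition (2).

### B. The Force Law

The state is $s=(r,\tau,c,a,u,z)\in\mathbb R^8$, where $c$ and $z$ are complex. It is driven by one real input $U$:

$$\dot r=0,\quad\dot\tau=r,\quad\dot c=\mathrm i\nu c,\qquad\dot a=u,\quad\dot u=U,\quad\dot z=\mathrm i\omega z+U.\tag{3}$$

We abbreviate this as $\dot s=Ls+\mathbf bU$. In this section $r=1$. The particle has position $a$ and velocity $u$. Its distances from the *floor* and the *ceiling* are $h_0=a$ and $h_1=\tau-a$, so $\dot h_0=u$ and $\dot h_1=1-u$. The variable $c$ is a clock. We write $z=me^{\mathrm i\zeta}$ and call $m=|z|$ the *alarm level*. The size of a state is

$$\|s\|=\max\{|r|,\ |c|,\ |u|,\ m/4,\ -h_0/4,\ -h_1/4\}.$$

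This is not a norm, since it ignores the position whilst the particle is between the walls.

The *cruising speeds* are

$$u_\rho^+=\frac{p_\rho}{p_\rho-1}\in(1,2],\qquad u^-_\rho=-\frac1{q_\rho-1}\in[-1,0).$$

A particle leaving the floor at $\tau=T$ with speed $u_\rho^+$ meets the ceiling at $\tau=p_\rho T$. One leaving the ceiling at $\tau=T$ with speed $u^-_\rho$ meets the floor at $\tau=q_\rho T$.

Fix a rational $\beta_0\in(0,1]$ that bounds from below the distances of the cruising speeds from each other and from $[0,1]$. Let $f(u)=\bar u-u$ within $\beta_0/4$ of each cruising speed $\bar u$. Let $f=1$ at distance at least $\beta_0/2$ from all of them, and interpolate linearly. Choose a rational $\nu>0$ with $\Delta=2\pi/(N\nu)\ge100/\beta_0$, and an integer $M\ge4\Delta$.

If $c\ne0$, then $c=|c|e^{\mathrm i\nu(\tau-\sigma\Delta)}$ for a constant $\sigma$. *Tick $j$* is the instant $\tau=(j+\sigma)\Delta$. Let $\theta$ be the signed time from the nearest tick $j$. Both $\theta$ and $j\bmod N$ are functions of $c$. The *entry window* is $-1\le\theta\le0$, and the *exit window* is $1\le\theta\le2$. We prescribe the permitted slopes of $h_i$ in these windows.

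- At the floor, suppose $j\equiv\rho\in R$. The entry slopes are the $u^-_{\rho'}$ for which $\rho$ and $\rho'$ are not both probe residues. The exit slope is $u^+_\rho$.
- At the ceiling, suppose $j\bmod N\in Q_\rho$. The only entry slope is $1-u^+_\rho$, and the exit slope is $1-u^-_\rho$.
- In all other cases no slope is permitted.

Write $[\,\cdot\,]_p^q$ for the continuous ramp that is $0$ at $p$, is $1$ at $q$, is linear between them, and is constant beyond them. Let $\eta>0$ be a small tolerance. At wall $i$, put

$$D_\beta=\max\big\{|h_i-\beta\theta|,\ |\dot h_i-\beta|,\ \big||c|-1\big|\big\},\qquad G_i=\min_\beta\,[D_\beta]_\eta^{2\eta}.$$

The minimum runs over the slopes permitted in the current window, and $G_i=1$ if there are none.

Fix a Lipschitz function $\chi_1\ge0$ supported in the two windows, with integral $100$ over each. Let $\chi_0$ be a Lipschitz function with values in $[0,1]$, supported in $[0,1]$. Define the *steering* and *alarm* terms

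$$S_i=\chi_0(\theta)\,[|c|]_{1/2}^{3/4}\,[m]_2^3\,[|h_i|]_{10}^9\,[|u|]_{10}^9\left((-1)^{i+1}\Big(\frac{2(\dot h_i-\beta)}{\eta}+\frac{h_i-\beta\theta}{\eta^2}\Big)-f(u)\right),$$

$$\mu_i=\chi_1(\theta)\,[|c|]_{1/4}^{1/2}\,[h_i]_{51}^{50}\,\big(\kappa(m)+2G_i\min\{m,1\}\big),\qquad\kappa(m)=\min\{m,\,1,\,|m-5|-1\}.$$

In $S_i$, the number $\beta$ is the exit slope, and $S_i=0$ if there is none. The intended force is

$$F^*=U_0+2\mu\cos\zeta,\qquad U_0=f(u)+S_0+S_1+(\|s\|-M)^+,\qquad\mu=\mu_0+\mu_1+[m]_{20}^{21}.\tag{4}$$

When $\omega$ is large, $U_0$ drives $u$ and $\mu$ drives $m$, although both pass through the same input.

Put $W_i=S_i+2\mu_i\cos\zeta$ for $i=0,1$, and $W_2=2[m]_{20}^{21}\cos\zeta$. These functions are bounded and continuous. Fix

$$M_0\ge M+4+\sum_i\sup|W_i|,\qquad M_1=4M_0,\qquad M_2=5M_1e^{M_0+2}.$$

### C. Shuttle Paths

A game will reproduce $F^*$ only approximately. The cruising speeds must nevertheless be exact, because the crossings become arbitrarily long. The next definition records both requirements, using two further tolerances $\gamma,\gamma'>0$.

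**Definition III.2 (Shuttle path).** A *shuttle path* is a solution of (3) on a time interval, with continuous input, such that $r=1$, $\tau\ge2M_1$, $\|s\|\le M_2$, and the following hold.

(P1) $|U-F^*(s)|\le\gamma'$.

(P2) If $\bar u$ is a cruising speed, and $h_0,h_1\ge60$, $m\le10$, $|c|\le2$ and $|u-\bar u|\le4\eta$ throughout $[t',t'']$, then

$$\int_{t'}^{t''}\big(|u-\bar u|+|U|\big)\,dt\le6|u(t')-\bar u|+\gamma .$$

**Proposition III.1 (Shuttle paths compute).** *The parameters $\eta\le\beta_0/32$, $\chi_0$, $\gamma$, $\omega\in\mathbb N$ and $\gamma'$ can be chosen, independently of $E\ge E_0$, so that:*

*(i) if a shuttle path exists on a half-line $[t_0,\infty)$, then program $E$ fails to halt on some input;*

*(ii) if an exact itinerary starts at $j_0$, then $\|s\|\le9$ along every shuttle path that starts within Euclidean distance $\gamma$ of either state*

$$s^*_\pm=(1,\ j_0\Delta,\ e^{2\pi\mathrm ij_0/N},\ 0,\ 0,\ \pm4).$$

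The proof is in the Appendix. These parameters are fixed from now on.

## IV. Realisation in a Bimatrix Game

The game will depend on a large integer $\lambda$. In this section, $C$ and the constants in $O(\cdot)$ may depend on the parameters already fixed. They do not depend on $E$, $\lambda$, $\alpha$ or the prior.

### A. Polyhedral Form of the Force

Call a function on $\mathbb R^8$ *polyhedral* if it is the maximum of a finite list of rational linear forms. A sum of polyhedral functions is polyhedral, with the list of all sums of their forms.

Write $f=1+\sum_kf_k(u-u_k)^+$. Only the breakpoints $u_k$ depend on $E$. Put

$$\phi_0=r^++\sum_{f_k>0}f_k(u-u_kr)^+,\qquad\psi_0=\sum_{f_k<0}|f_k|(u-u_kr)^+ .$$

**Lemma IV.1 (Difference of two maxima).** *For large $E_0$, there are polyhedral functions $\phi_1,\psi_1$, independent of $E$, with $0\le\phi_1,\psi_1\le C\|s\|$. For each of them, the differences of its forms span the dual of $\mathbb R^8$. With $\phi=\phi_0+\phi_1$, $\psi=\psi_0+\psi_1$ and $F=\phi-\psi$, the following hold where $r=1$:*

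*(a) $\phi_1=\psi_1=0$ if $h_0,h_1\ge55$ and $|c|,|u|,m\le11$;*

*(b) $|F|\le\|s\|+M_0$, and $F,\psi\ge\frac34\|s\|-M_0$;*

*(c) $|F-F^*|\le\gamma'/2$ if $\|s\|\le M_2$.*

*Proof.* For $i=0,1$, the function $W_i$ depends on $(c,z,u,h_i)$ and vanishes for $h_i\ge51$. On $\{\|s\|\le M_2\}$, approximate it uniformly by a continuous, compactly supported, rational piecewise-affine function $\hat W_i$ of these variables that vanishes for $h_i\ge52$. Approximate $W_2$ likewise by $\hat W_2(z)$, vanishing for $m\le19$. We may keep $\sup|\hat W_i|\le\sup|W_i|+1$. The $W_i$ converge uniformly as $E\to\infty$, so one choice serves all large $E$.

Extend $\hat W_i$ homogeneously to $r>0$, and by zero to $r\le0$. The result is continuous and piecewise linear. It becomes convex on adding a large multiple of $\sum|\ell|$, where the rational forms $\ell$ define the hyperplanes across which it bends. Hence $\hat W_i=\phi'-\psi'$, with $\phi',\psi'$ polyhedral in $r$ and the variables of $\hat W_i$.

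Let $V=53r-h_i$ for $i=0,1$, and $V=\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}-12r$ for $i=2$. On the support of $\hat W_i$, which is a cone with compact base, we have $V\ge r$. Off the support, $\phi'=\psi'$. For a large integer $K'$ it follows that

$$\hat W_i=(\phi'+K'V)^+-(\psi'+K'V)^+ .$$

For large $K'$, both terms also vanish on the region in (a) and are at most $C\|s\|$.

Finally, replace $|c|$ and $|z|$ in $\|s\|$ by slightly smaller rational polygonal norms, obtaining $\|s\|'$. Put $\hat O=(\|s\|'-Mr)^+$. Its forms include $0$ and span the dual space. Let $\phi_1$ be $2\hat O$ plus the first terms of the three decompositions, and let $\psi_1$ be $\hat O$ plus the second terms. Then $F=f+\hat O+\sum\hat W_i$ where $r=1$. Properties (b) and (c) follow when the approximations are fine enough. ∎

### B. The Payoff Matrices

Fix an integer $K\ge2$ that is at least eight times the Lipschitz constants of $\phi$ and $\psi$, and satisfies $\phi,\psi\le K\|s\|/2$.

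The two agents will hold slightly different copies of $s$, and we make two corrections for the difference. First, if a form of $\phi_0$ has $u$-coefficient $g$, divide it by $1-g/\lambda$. Divide each form of $\psi_0$ by $1+g/\lambda$ in the same way. This gives non-negative functions $\phi_0^\lambda,\psi_0^\lambda$. Put $\phi^\lambda=\phi_0^\lambda+\phi_1$ and $\psi^\lambda=\psi_0^\lambda+\psi_1$. They differ from $\phi,\psi$ by $O(\|s\|/\lambda)$.

At a cruising speed $\bar u$, the functions $\phi_0(1,\cdot)$ and $\psi_0(1,\cdot)$ have a common value $\bar\phi$. For large $\lambda$, the correction does not change which forms are maximal within $\beta_0/6$ of $\bar u$. Substitution gives the exact identities

$$\phi_0^\lambda(1,\bar u-\bar\phi/\lambda)=\bar\phi=\psi_0^\lambda(1,\bar u+\bar\phi/\lambda).\tag{5}$$

Second, define the linear map

$$\Gamma s=2K\big(\tau\,(2\lambda+L)^{-1}\mathbf b-r\,(2\lambda+L)^{-2}\mathbf b\big).$$

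It has norm $O(1/\lambda)$ and takes values in the $(a,u,z)$-subspace. Along (3) it satisfies

$$\tfrac d{dt}\Gamma s=-(2\lambda+L)\Gamma s+2K\tau\,\mathbf b .$$

Its $u$-component is $K\tau/\lambda-Kr/(2\lambda^2)$.

Let $J$ reverse the signs of $r,\tau,c$ and fix $a,u,z$. It commutes with $L$ and fixes $\mathbf b$.

Every action other than $\mathsf D$ carries a linear form, called its *score*. Agent A has the following actions:

- for each form $\ell$ of $\phi^\lambda$, one action with score $\tilde\ell=\ell\circ(I+\Gamma)+K\tau$ and one with score $\tilde\ell\circ J$;
- the action $\mathsf C$, with score $(K+1)u$;
- two actions $0$ and $0'$, with score zero;
- the action $\mathsf D$.

Agent B is defined in the same way, with $\psi^\lambda$, $I-\Gamma$ and $Ku$ in place of $\phi^\lambda$, $I+\Gamma$ and $(K+1)u$. The numbers of actions do not depend on $E$ or $\lambda$. Let $n_0$ be the larger of them, and add actions of score zero until each agent has $n$.

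Denote the scores by $\ell^A_i$ and $\ell^B_j$, and their maxima by $\Phi$ and $\Psi$. Both maxima are $J$-invariant. Let $v_i=\ln(x_i/x_0)$ and $w_j=\ln(y_j/y_0)$, where the indices omit $0$ and $\mathsf D$. With the same indices, the maps $T_As=(\ell_i^A(s))_i$ and $T_Bs=(\ell^B_j(s))_j$ are injective for large $\lambda$. Their Moore–Penrose inverses $T_A^+,T_B^+$ are rational and uniformly bounded, by the spanning property in Lemma IV.1.

Let $P_A,P_B$ be rational left inverses of $T_A,T_B$, to be chosen in §IV D. No constant $C$ depends on this choice. Define every row except $\mathsf D$ by the following identities between linear forms in $\ln y$ and $\ln x$:

$$\begin{aligned}(A\ln y)_i&=\ell_i^A\big((\lambda+L)P_Bw+2\mathbf b\ln y_0\big),\\(B\ln x)_j&=\ell_j^B\big((\lambda+L)P_Av-2\mathbf b\ln x_0\big).\end{aligned}\tag{6}$$

In each matrix, let row $\mathsf D$ be constant and larger than all other entries. Then $\mathsf D$ is strictly dominant.

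### C. Reduction to the Particle

Along an orbit, put

$$(s_A,\ s_B,\ \Lambda_A,\ \Lambda_B)=e^{-(\lambda-\alpha)t}\,(P_Av,\ P_Bw,\ -\ln x_0,\ -\ln y_0).$$

Equations (1) and (6) give

$$\dot s_A=-\lambda s_A+(\lambda+L)s_B-2\mathbf b\Lambda_B,\qquad\dot s_B=-\lambda s_B+(\lambda+L)s_A+2\mathbf b\Lambda_A .$$

The $r$-component of $(s_A+s_B)/2$ is therefore a constant $r_0$. It is a non-zero linear function of the initial log-odds, and $\{r_0=0\}$ is the hyperplane of Theorem II.1(i).

Assume $r_0\neq0$. We *normalise* by dividing all four quantities by $|r_0|$ and, if $r_0<0$, applying $J$ to $s_A$ and $s_B$. The equations are unchanged. Put $s=(s_A+s_B)/2$ and $\delta=(s_B-s_A)/2-\Gamma s$. Then $r=1$, and

$$\dot s=Ls+\mathbf bU,\quad U=\Lambda_A-\Lambda_B,\qquad\dot\delta=-(2\lambda+L)\delta+\mathbf b(\Lambda_A+\Lambda_B-2K\tau).\tag{7}$$

Let $H$ be the value at $t=0$ of

$$|\delta|+\frac1{|r_0|}\Big(\ln n+|v-T_AP_Av|+|w-T_BP_Bw|+\Big|\ln\frac{x_{\mathsf D}}{x_0}\Big|+\Big|\ln\frac{y_{\mathsf D}}{y_0}\Big|\Big).$$

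Finally, define

$$\tilde\phi=\max\{\phi,\ (K+1)u-K\tau\},\qquad\tilde\psi=\max\{\psi,\ Ku-K\tau\},\qquad\tilde F=\tilde\phi-\tilde\psi .$$

If $\tau>0$ and $u\le\tau/2$, then $\tilde F=F$.

**Lemma IV.2 (The game follows the force law).** *Let $\lambda$ be large, and suppose $r_0\ne0$ and $\tau(0)\ge2M_1+|c|$. Then, for all $t\geq0$,*

$$|\delta|+|U-\tilde F(s)|\le C\|s\|/\lambda+CHe^{-\lambda t/2}.\tag{8}$$

*If $t_0\ge0$ satisfies $He^{-\lambda t_0/2}\le1/\lambda$, then $s$ is a shuttle path on every subinterval of $[t_0,\infty)$ on which $\|s\|\le M_2$ and $u\le M_1$.*

*Proof.* **Step 1: Replacing logarithms by maxima.** The vector $v-T_AP_Av$ equals $e^{-\alpha t}$ times its initial value. Row $0$ of $A$ is zero and row $\mathsf D$ is positive, so $\ln(x_{\mathsf D}/x_0)$ never exceeds its initial absolute value. Also $-\ln x_0$ is within $\ln n$ of the largest log-odds. Thus $|\Lambda_A-\Phi(s_A)|\le H_t$, where $H_t=He^{-(\lambda-1)t}$. The same holds for Agent B.

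The $(r,\tau,c)$-components of $\delta$ solve an unforced equation in (7), so they are $O(H_t)$. Up to this error, $s_A=s-\Gamma s-\delta$ has the same $(r,\tau,c)$-components as $s$.

Any vector $s'$ with these components satisfies $|s'-Js'|\le4\tau$. By the choice of $K$, the maximum of the scores $\tilde\ell$ at $s'$ is at least that of their mirror images. It is also non-negative. Consequently,

$$\begin{aligned}\Lambda_A-K\tau&=\max\{\phi^\lambda(s-\delta),\ (K+1)(u-\delta_u-(\Gamma s)_u)-K\tau\}+O(H_t),\\ \Lambda_B-K\tau&=\max\{\psi^\lambda(s+\delta),\ K(u+\delta_u+(\Gamma s)_u)-K\tau\}+O(H_t).\end{aligned}\tag{9}$$

Deleting $\delta$ costs $O(|\delta|)$. We can then delete $(\Gamma s)_u$ at a cost of $O(\|s\|/\lambda)$. Indeed, if $u\le\tau/2$ the second entries are negative with or without it, and otherwise $(\Gamma s)_u=O(u/\lambda)$. The two expressions in (9) therefore equal $\tilde\phi(s)$ and $\tilde\psi(s)$ up to $O(|\delta|+\|s\|/\lambda+H_t)$.

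**Step 2: Synchronisation.** We have $0\le\tilde\phi,\tilde\psi\le C\|s\|$. For some $C_1$ and almost every $t$, equation (7) gives

$$\tfrac d{dt}|\delta|\le-(2\lambda-C_1)|\delta|+C_1(\|s\|+H_t),\qquad\big|\tfrac d{dt}\|s\|\big|\le C_1(\|s\|+|\delta|+H_t).$$

For $\lambda\ge2C_1$, the quantity $Q=|\delta|-2C_1\|s\|/\lambda$ satisfies $\dot Q\le-\lambda Q+2C_1H_t$. Hence $Q\le CHe^{-\lambda t/2}$, and (8) follows.

On the subintervals in the statement, $u\le\tau/2$. Thus (8) and Lemma IV.1(c) give (P1) for large $\lambda$.

**Step 3: Exact cruising.** Under the hypotheses of (P2), we have $\|s\|\le3$ and $|\delta|=O(1/\lambda)$. The second entries in (9) are negative, and $\phi_1,\psi_1$ vanish at $s\pm\delta$. Each of $\phi_0^\lambda,\psi_0^\lambda$ is given there by a single form, and their $u$-coefficients differ by $-1+O(1/\lambda)$.

Put $\tilde u=u-\bar u$ and $\tilde\delta=\delta_u-\bar\phi/\lambda$. The $u$-row of $L$ is zero, and (5) cancels the constant terms in (7) exactly. We obtain

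$$\dot{\tilde u}=U=-\big(1+O(1/\lambda)\big)\tilde u+O(|\tilde\delta|+H_t),\qquad\dot{\tilde\delta}=-2\lambda\tilde\delta+O(|\tilde u|+|\tilde\delta|+H_t).$$

Let $I_u$ and $I_\delta$ be the integrals of $|\tilde u|$ and $|\tilde\delta|$ over $[t',t'']$. Note that $\int_{t_0}^\infty H_t\,dt\le1/\lambda$. Integrating the resulting inequalities for $|\tilde u|$ and $|\tilde\delta|$ gives

$$I_\delta\le C(I_u+1)/\lambda,\qquad(1-C/\lambda)I_u\le|\tilde u(t')|+CI_\delta+C/\lambda .$$

Hence $I_u\le2|\tilde u(t')|+C/\lambda$ and $\int|U|\le2I_u+C/\lambda$. This gives (P2) for large $\lambda$. ∎

**Lemma IV.3 (Cooperation or endless bouncing).** *Let $\lambda$ be large, and take an orbit and a time $t_0$ as in Lemma IV.2. If $u(t)\ge M_1$ for some $t\ge t_0$, then cooperation emerges. Otherwise cooperation dies out, and $s$ is a shuttle path on some half-line.*

*Proof.* Suppose $u\ge M_1$. Lemma IV.1(b) gives $F,\psi\ge\|s\|/2$. If $\tilde\psi=\psi$, then $\tilde F\ge\|s\|/2$. If not, then $\tilde F\ge u\ge\psi/K\ge\|s\|/(2K)$. In both cases (8) gives $U\ge\frac45\tilde F\ge\frac25u$.

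So $u$ grows exponentially from then on. Since $\dot m\le U=\dot u$ and $|\dot h_i|\le u+1\le3\dot u$, we eventually have $\|s\|=u$. Also $\tau=o(u)$.

For either agent, the score of $\mathsf C$ is then at least $(K-O(1/\lambda))u$. Every other score is at most $(K/2+O(1/\lambda)+o(1))u$. The log-odds are the scores multiplied by $|r_0|e^{(\lambda-\alpha)t}$, up to bounded errors and the exchange of mirror actions. The log-odds of $\mathsf D$ are bounded above. Hence $x_{\mathsf C},y_{\mathsf C}\to1$.

Suppose instead that $u<M_1$ on $[t_0,\infty)$. Then $\tilde F=F$, so

$$U\ge\|s\|/2-M_0,\qquad|U|\le(M_0+2)\|s\| .$$

The first bound gives $\dot u\ge M_0$ whenever $u\le-M_1$. Thus eventually $|u|\le M_1$. The second gives $\|s(t')\|\ge e^{-(M_0+2)}\|s(t)\|$ for $t\le t'\le t+1$. Integrating $U$ over such an interval yields

$$2M_1\ge\tfrac12e^{-(M_0+2)}\|s(t)\|-M_0 .$$

So eventually $\|s\|\le M_2$, and Lemma IV.2 applies. The score of $\mathsf C$ is now at most $C+K^2\tau/\lambda$, whilst the largest score is at least $K\tau-o(1)$. Hence cooperation dies out. ∎

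### D. Proof of Theorem II.1

**Part (i).** Take any prior with $r_0\ne0$. After normalisation, $\tau$ grows at unit rate and $|c|$ is constant. By shifting time, we may assume $\tau(0)\ge2M_1+|c|$. If the program halts on every input, Proposition III.1(i) excludes the second alternative of Lemma IV.3. So cooperation emerges.

**A criterion for dying out.** Suppose an exact itinerary starts at $j_0$. Take an orbit and a time $t_0$ as in Lemma IV.2, with $s(t_0)$ within $\gamma$ of $s^*_+$ or $s^*_-$. For as long as $\|s\|\le10$, the orbit is a shuttle path, and Proposition III.1(ii) gives $\|s\|\le9$. This bound therefore holds forever. By Lemma IV.3, cooperation dies out.

**Part (ii).** Lemma III.1 supplies an exact itinerary, and we may take $j_0\Delta\ge2M_1+3$. Consider the prior

$$v=Y'T_A(I-\Gamma)s^*_+,\qquad w=Y'T_B(I+\Gamma)s^*_+,\qquad x_{\mathsf D}=x_0,\quad y_{\mathsf D}=y_0 .$$

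It has $r_0=Y'$, $s(0)=s^*_+$ and $H=(\ln n)/Y'$. For large $Y'$, the criterion applies with $t_0=0$, both to this prior and to all sufficiently close ones.

**Part (iii).** We now choose $P_A$, $P_B$ and $\lambda$. Compute an integer $j_0$ with $j_0\Delta\ge2M_1+3$ that encodes the start of a pass with $\mathtt{prog}=E$ and $\mathtt{in}=0$. Compute a rational vector $\hat s$ within $\gamma/4$ of $s^*_+$, having $r=1$, $a=u=0$ and $z=4$. For an integer $Y$, set

$$P_Av=T_A^+v+2Yv_{0'}\,\hat s,\qquad P_B=T_B^+ .$$

These are left inverses because action $0'$ has score zero.

Under the uniform distribution, each log-odds has the standard logistic law. We can therefore compute $Z$ such that, with probability at least $1-\varepsilon$, all log-odds against action $0$ have absolute value at most $Z$, and $|v_{0'}|\ge1/Z$.

On this set of priors, the unnormalised initial state is $Yv_{0'}\hat s+O(Z\sqrt n)$. Choose $Y$ so large that the normalised $s(0)$ is within $\gamma/2$ of $s^*_+$ or $s^*_-$, according to the sign of $v_{0'}$. This choice is independent of $\lambda$. On the same set, $H$ has a computable bound independent of $\lambda$.

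Take $t_0=\lambda^{-1/2}$. By (8), $|\dot s|\le C(|s|+H)$. We can thus compute $\lambda$ so large that $|s(t_0)-s(0)|<\gamma/2$ and $He^{-\lambda t_0/2}\le1/\lambda$ throughout the set. If the program fails to halt on input $0$, the criterion applies to all these priors.

**Effectiveness and integrality.** The machine, the functions $\phi_1,\psi_1$ and all the constants are fixed once and for all. The remaining data have been computed from $E$ and $\varepsilon$, uniformly in $\alpha\in[0,1]$, and the payoffs are rational.

Multiplying both matrices by a common denominator $k$ rescales time and replaces $\alpha$ by $\alpha/k\in[0,1]$. All conclusions therefore persist for integer payoffs. Finally, add a large integer to column $\mathsf C$ of both matrices. This changes neither (1) nor the dominance of $\mathsf D$, and it makes the game a social dilemma. ∎

## V. Conclusion

With two actions and no memory loss, the signs of the payoff differences settle whether log-linear dynamics lead to cooperation. With a sufficiently large fixed number of actions, the same question is at least as hard as deciding whether a program halts on every input. The difficulty arises in games that the expected-utility model solves by one round of strict dominance, and it persists at every memory-loss rate in $[0,1]$. Any extension of the two-action classification that determines which outcome attracts almost every prior must therefore restrict the games or give up effectiveness.

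Three questions remain. We have not estimated $n_0$, and the least size at which the problem becomes undecidable is unknown. The construction uses exact relations between payoffs, such as (5), so it says nothing about generic games. Lastly, it uses the difference of two convex functions, one from each agent. The single-population equation of Ay and Erb has only one such function, and our argument does not cover it.

## Appendix: Proof of Proposition III.1

Here $C$ depends only on the machine, the multipliers, $\beta_0$, $\Delta$ and $\chi_1$. We first take $\eta$ small in terms of these constants. Step 2 then fixes $\chi_0$ and $\gamma\le\eta^2/2$, and Step 1 fixes $\omega$ and $\gamma'$. Each estimate holds for as long as the path is defined.

**Step 1: Separating the two channels.** Given $\eta,\chi_0,\gamma$, we can choose $\omega$ and $\gamma'$ so that every shuttle path satisfies

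$$\Big|u(t+T)-u(t)-\int_t^{t+T}U_0\Big|\le(T+1)\gamma,\qquad\Big|m(t+T)-m(t)-\int_t^{t+T}\mu\Big|\le(T+1)\gamma,\tag{10}$$

the second provided that $m\ge1$ on the interval.

It suffices to treat $T\le1$. The functions $U_0$, $\mu$ and $\mu/m$ are bounded and Lipschitz in $(c,h_0,h_1,u,m)$ on $\{\|s\|\le M_2\}$. These variables have speeds bounded independently of $\omega$. Now

$$\dot u=U_0+2(\mu/m)\operatorname{Re}z+O(\gamma'),\qquad\operatorname{Re}z=\omega^{-1}\tfrac d{dt}\operatorname{Im}z .$$

Integration by parts bounds the first error in (10) by $O(\gamma'+1/\omega)$. For $m\ge1$, we have $\dot\zeta=\omega+O(1)$ and

$$\dot m=U\cos\zeta=\mu+U_0\cos\zeta+\mu\cos2\zeta+O(\gamma').$$

Since $\cos k\zeta=(k\omega)^{-1}\frac d{dt}\sin k\zeta+O(1/\omega)$ for $k=1,2$, the same argument bounds the second error. The implied constants do not depend on $\omega$ or $\gamma'\le1$. This proves (10).

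We call $U_0$ and $\mu$ the *drifts* of $u$ and $m$. Two consequences of (10) will be used repeatedly.

(B1) Suppose a drift is at least $2\gamma$ whenever its variable lies in an interval $I$, with $I\subset[1,\infty)$ in the case of $m$. Then the variable cannot fall by more than $\gamma$ whilst in $I$, nor remain forever in a bounded part of $I$. The same holds with signs reversed.

(B2) We have $\mu\ge0$ unless $4<m<6$. Over a time of at most $4\Delta$, the level $m$ therefore cannot fall by more than $C\gamma$ whilst it stays in $[1,4]$ or in $[6,\infty)$.

**Step 2: Steering.** Consider a wall and a tick with exit slope $\beta$, and write $h$ for the distance to that wall. Suppose that, at a time with $|\theta|\le\sqrt\gamma$,

$$|h|\le\eta,\qquad|\dot h|\le\tfrac32,\qquad|m-4|\le\tfrac12,\qquad\big||c|-1\big|\le\eta^2.\tag{11}$$

We claim that $\|s\|\le9$ and $|m-4|\le0.6$ up to $\theta=1$, and that $D_\beta\le\eta^2$ at $\theta=1$.

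The bound on $m$ follows from (10), since $\mu=0$ when $0\le\theta\le1$ and $m\le20$. The steering cut-offs in $m$ and $|c|$ therefore equal one.

Consider first the ideal motion, which starts at $\theta=0$, obeys $\dot u=U_0$, and has $\chi_0$ equal to the indicator of $[0,1]$. Whilst the remaining cut-offs equal one, $\tilde h=h-\beta\theta$ is given by

$$\tilde h(\theta)=\Big(\tilde h(0)+\big(\dot{\tilde h}(0)+\tilde h(0)/\eta\big)\theta\Big)e^{-\theta/\eta}.$$

Since $1<\beta\le2$, this gives $|\tilde h|\le3\eta$ and $|\dot{\tilde h}|\le5.2$. Hence $|h|<3$ and $|u|\le8.2$, so the cut-offs do equal one throughout, and $\|s\|<M$. For small $\eta$, both $|\tilde h(1)|$ and $|\dot{\tilde h}(1)|$ are at most $\eta^2/2$.

The vector field is bounded and Lipschitz in $(h,u)$ on this region, uniformly in $\chi_0$. By (10) and Gronwall's inequality, the claim follows once $\chi_0$ is close enough to the indicator in $L^1$ and $\gamma$ is small enough.

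**Step 3: Windows.** In this step and the next, assume $|u|\le11$ and $m\le22$, so that $|\dot h_i|\le12$. Call a tick a *visit* to wall $i$ if $h_i\le22$ at that tick. Steering can act only just after a visit. In both windows of a visit we have $h_i\le46$, and the terms belonging to the other wall vanish.

Consider either window of a visit. Suppose $|c|\ge1/2$, and $m\ge3/2$ at its start. Then:

(W1) $G_i<1$ at some time in the window, and $m<8$ at some time in the window.

(W2) $m\ge3.8$ at its end. If also $G_i\equiv0$ and $m\le4.8$ at its start, then $m\le4.2$ at its end.

Indeed, (B2) keeps $m\ge1$. If $G_i\equiv1$, or if $m\ge8$ throughout, then $\mu\ge\chi_1$. The level would gain at least $99$, which is impossible. This proves (W1).

For $1\le m\le3.9$ we have $\mu\ge\chi_1/10$. So $m$ cannot stay in this range for the whole window, and (B2) gives the lower bound in (W2). If $G_i\equiv0$, then $\mu\le-\chi_1/10$ for $4.1\le m\le5$. The upper bound follows in the same way.

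**Step 4: Crossings.** Let $\xi\in\{\eta^2,2\eta\}$. A *$\xi$-launch* is a time $t_1$ in the exit window of a tick $j$, at one of the walls, at which $m\ge1.9$ and $D_\beta\le\xi$ for the exit slope $\beta$. Let $\bar u$ be the corresponding cruising speed, and let $p$ be its multiplier ($p_\rho$ or $q_\rho$).

Suppose there is no visit in $(t_1,t)$. We show that the following hold on $[t_1,t]$.

(C1) $|u-\bar u|\le2\xi$.

(C2) The times at which $h_0,h_1\ge60$ form an interval, called the *middle*. The remaining times have total length at most $3\Delta$.

(C3) On any subinterval of the middle with $m\le10$, the level $m$ changes by at most $C\xi$.

(C4) If $m\le10$ throughout the middle, the particle stays within $C\xi$ of the line that leaves the wall at tick $j$ with speed $\bar u$. Equivalently, its distance $h'$ from the opposite wall satisfies

$$\big|h'-(1-\beta)\big(\tau-p(j+\sigma)\Delta\big)\big|\le C\xi .\tag{12}$$

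There is no steering on $[t_1,t]$. Both wall distances are positive at $t_1$ and at all ticks in $(t_1,t)$, so $h_i\ge-12\Delta$. Also $|c|\le2$. Hence $\|s\|<M$ and $U_0=f(u)$, and (B1) gives (C1).

The distance from the departure wall now grows at rate at least $1$, and $h'$ falls at rate at least $\beta_0/2$. It takes time at most $\Delta$ for $h'$ to fall from $60$ to $22$, after which the next tick is a visit. This proves (C2).

Property (C3) follows from (P2) and $|\dot m|\le|U|$. For (C4), integrate $u-\bar u$, using (P2) in the middle and (C1) elsewhere.

**Part (i): Every endless shuttle path computes.** The drift of $u$ is at least $1$ when $|u|\ge10$, and that of $m$ is at least $1$ when $m\ge21$. Both variables are bounded. By (B1), we may discard an initial segment and assume $|u|\le11$ and $m\le22$.

Steering must act at arbitrarily late times. Otherwise the drift of $u$ would eventually be at least $1$ on $[-\beta_0/2,\,1+\beta_0/2]$. By (B1), $u$ would eventually stay below $-\beta_0/4$ or above $1+\beta_0/4$. One wall distance would then tend to $-\infty$, contradicting $\|s\|\le M_2$.

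At a late time when steering acts, we have $|c|>1/2$ and $m>2$, and the preceding tick is a visit. By (B2), $m\ge1.9$ throughout its exit window. Thus (W1) supplies a $2\eta$-launch.

We show that each $2\eta$-launch is followed by another. By Step 4, there is a next visit, at the opposite wall and at some tick $j'$. By (B2), (C2) and (C3), the level cannot fall by more than $C\eta$ during the crossing whilst it stays in $[1,4]$ or in $[6,10]$. In particular, $m\ge3/2$ at the start of the entry window of $j'$.

If $m$ reached $10$ in the middle, it would remain above $8$ throughout that window, contradicting (W1). Hence (12) holds.

By (W1), at some time in the entry window we have $D_{\beta'}<2\eta$ for a permitted entry slope $\beta'$. Distinct slopes differ by at least $\beta_0$, so (C1) forces $\beta'=1-\beta$. Comparison with (12) gives

$$|j'+\sigma-p(j+\sigma)|\le C\eta .$$

By (W2) and (B2), $m\ge3.7$ throughout the exit window of $j'$. Then (W1) supplies the next $2\eta$-launch.

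We obtain infinitely many launches at alternating walls. A launch from the floor has a residue $\rho\in R$ and multiplier $p_\rho$. Its slope is permitted at the ceiling only at residues in $Q_\rho$, where the next multiplier is $q_\rho$. The permitted entry slopes at the floor enforce (2).

Starting from a floor launch, the ticks therefore form a $C\eta$-itinerary. For $C\eta\le\xi_0$, Lemma III.1 completes the proof of (i).

**Part (ii): Every exact itinerary is followed.** We may choose the offset with $|\sigma|\le C\gamma$. The starting state then satisfies (11) at the floor, near tick $j_0$. Suppose inductively that (11) holds at tick $j_i$, at the appropriate wall. Step 2 gives an $\eta^2$-launch with $|m-4|\le0.6$.

Follow the path towards tick $j_{i+1}$ for as long as $|u|\le11$, $|m-4|\le0.8$, and no earlier visit has occurred. By (C1) and (C4), the position and velocity are within $C\eta^2$ of those of the straight crossing from tick $j_i$ to tick $j_{i+1}$.

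For $C\eta^2\le\eta$, the relevant function $G$ therefore vanishes in the exit window of $j_i$ and in the entry window of $j_{i+1}$. In the windows of all intermediate ticks, both wall distances exceed $\beta_0(\Delta-2)-C\eta^2>60$. Those ticks are not visits, and $\mu=0$ in their windows.

It follows that $\mu$ has the sign of $4-m$ wherever it is non-zero. Using (C3) in the middle and (10) elsewhere, we get $|m-4|\le0.6+C\eta^2<0.8$. None of the stopping conditions is therefore met before tick $j_{i+1}$.

At that tick, (W2) gives $|m-4|\le0.2$, and (11) holds again. The induction continues, and $\|s\|\le9$ throughout. ∎
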